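# Model Counting of Query Expressions: Limitations of Monotone Inclusion/Exclusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference evaluates some queries on probabilistic databases in polynomial time, although DPLL-based model counters need exponential time on their lineages. It does so by an inclusion/exclusion formula in which the #P-hard terms cancel. We ask whether a propositional counter catches up once it may also use inclusion/exclusion.

We study derivations that combine independence with the identity $\Pr[F]+\Pr[G]=\Pr[F\vee G]+\Pr[F\wedge G]$, solved for any of its four terms. The intermediate formulas may be any formulas of fixed depth $d\ge 2$ that compute monotone functions of the tuples. For the monotone queries $f(h_{k0},\ldots,h_{kk})$ of Beame, Li, Roy and Suciu we prove an unconditional dichotomy. If the simplicial complex of false points of $f$ is acyclic over the integers, the lineage has derivations of polynomial size. Otherwise it requires size $2^{\Omega(n^{1/d})}$ on a domain of size $n$.

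Lifted inference needs only the reduced Euler characteristic of this complex to vanish. It is therefore exponentially stronger than all such derivations, already on the query $Q_9$ of Dalvi and Suciu.

## 1 Introduction

In a tuple-independent probabilistic database, each tuple is present independently with a given probability. The probability of a Boolean query is the weighted model count of its *lineage*, the Boolean function of the tuples that says when the query holds. *Grounded inference* passes the lineage to a propositional model counter. *Lifted inference* works on the query expression.

Beame, Li, Roy and Suciu [2] separated the two approaches. They considered Boolean combinations of a chain of conjunctive queries $h_{k0},\ldots,h_{kk}$. If a combination depends on the whole chain, its lineage needs decision-DNNFs of exponential size, and so DPLL with caching and components takes exponential time. Yet many monotone combinations are *safe*: the lifted algorithm of Dalvi and Suciu [7] evaluates them in polynomial time.

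The lifted algorithm has two abilities that DPLL lacks. It applies inclusion/exclusion, and it discards terms that cancel without evaluating them. The first is easy to give to a propositional counter. It appears in inclusion/exclusion branching [17] and in Mayer–Vietoris trees for monomial ideals [18]. On the lineage it is also more flexible than on the query, since the counter can add or remove individual terms, exploit an order on the tuples, and introduce formulas unrelated to any subquery. The bounds of [2] do not apply to such a counter. In fact one inclusion/exclusion step suffices for their example $Q_W$. This leaves open whether cancellation itself is needed.

Later work does not decide this question. The lower bounds for sentential decision diagrams and structured d-DNNFs [3, 5] rely on a fixed decomposition of the variables. The recent d-DNNF bound for non-hierarchical queries [21] concerns queries that are #P-hard. The superpolynomial bound for deterministic decomposable circuits with negation (d-Ds) [6] concerns a DNF of unbounded width. Wilhelm [20] refuted the non-cancelling intersections conjecture [1], which rules out one way of avoiding cancellation but gives no size lower bound.

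In the other direction, Monet [15] built polynomial-size d-Ds for all safe monotone combinations of the chain, contrary to earlier expectations [7, 13]. His circuits pass through non-monotone functions, so a lower bound for these queries has to restrict the intermediate functions. We require them to be monotone. Both the lifted algorithm and DPLL on the lineage satisfy this requirement.

**Contributions.** We define a propositional calculus with the independence and inclusion/exclusion rules of lifted inference, unlimited caching, and free recognition of equivalent formulas. Its lines are bounded-depth formulas for monotone functions of the tuples. We determine exactly which monotone queries $f(h_{k0},\ldots,h_{kk})$ it evaluates in polynomial size. The answer depends on the simplicial complex $\Delta_f$ of false points of $f$, and lies strictly between the two known criteria:

| Method | Polynomial exactly when $\Delta_f$ | Reference |
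|---|---|---|
| DPLL with caching and components | is a cone | [2] |
| Monotone inclusion/exclusion, bounded depth | is acyclic over $\mathbb Z$ | Theorem 3.3 |
| Lifted inference | has reduced Euler characteristic 0 | [7, 15] |

Thus lifted inference can cancel homology in one dimension against homology in another, and can ignore torsion, while the calculus can do neither.

The lower bound (Theorem 3.1) finds one restriction under which every line with a large scope becomes acyclic. It combines the switching lemma [11, 10] with the connection between decision trees and acyclicity due to Kahn, Saks and Sturtevant [14]. The attention to lines of intermediate scope follows arguments for multilinear formulas [16].

The upper bound (Theorem 3.2) uses Whitehead's theorem on simple homotopy [19]. That theorem introduces new vertices, whereas $\Delta_f$ has only one potential vertex per subquery. We obtain the new vertices from the order in which witnesses of the subqueries occur in the database. Topology has been used before to shorten inclusion/exclusion formulas, for example in [9]. We know of no earlier use of it to characterize the size of derivations.

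**Roadmap.** Section 2 defines the calculus and collects the tools. Section 3 states the results, and Sections 4 and 5 prove the lower and upper bounds. Section 6 discusses what remains open.

## 2 Background

**Derivations.** A formula is built from constants and literals by AND and OR gates of unbounded fan-in. We identify formulas that compute the same function. We write $F[\rho]$ for the restriction of $F$ by a partial assignment $\rho$.

**Definition 2.1.** A *derivation* of a monotone function $\Phi$ is a sequence of formulas, called *lines*, ending in $\Phi$. Each line computes a monotone function of the variables of $\Phi$ and is obtained by one of these rules.

- **(A) Axiom.** The line is $0$, $1$, or a variable.
- **(I) Independence.** The line is $F\wedge G$ or $F\vee G$, for earlier lines $F,G$ with disjoint scopes.
- **(E) Inclusion/exclusion.** The line is one of $F$, $G$, $F\vee G$, $F\wedge G$, and the other three are earlier lines.

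The *scope* of an axiom is the set of variables in it. The scope of any other line is the union of the scopes of its premises. The *size* of a derivation is the total size of its formulas, and its *depth* is the largest depth of one of its formulas.

Depth does not limit how deeply rules are nested. Disjointness of scopes is the usual decomposability condition for circuits, and each line depends only on its scope. For any independent probabilities of the variables, the probability of a line follows from those of its premises in $O(1)$ arithmetic operations. Restricting all lines of a derivation gives a derivation.

**Simulating other rules.** Shannon expansion is a derived rule. Let $F$ be monotone, and suppose $F_b=F[x=b]$ has been derived for $b=0,1$, with $x$ outside both scopes. Rule (I) gives $xF_0$ and $xF_1$. Since
$$F_0\vee xF_1=F,\qquad F_0\wedge xF_1=xF_0,$$
rule (E) gives $F$. Hence derivations simulate DPLL with caching and components on monotone formulas. The same argument gives the following fact about free binary decision diagrams (FBDDs).

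**Lemma 2.2.** An FBDD with $N$ nodes for a monotone DNF of width $w$ yields a derivation with $O(N)$ lines, each a monotone DNF of width at most $w+1$.

A counter can also add or remove an arbitrary positive term $T$, because rule (E) relates $F$, $T$, $F\vee T$ and $T\wedge F[T=1]$.

Inclusion/exclusion with more terms is available too. If all nonempty disjunctions of $C_1,\ldots,C_r$ have been derived, then $\bigwedge_i C_i$ follows in fewer than $2^r$ steps. This is an induction using $(\bigwedge_{i<r}C_i)\vee C_r=\bigwedge_{i<r}(C_i\vee C_r)$. However, no rule lets us skip terms because they cancel.

**Complexes.** A *complex* on a finite set $X$ is a family $K\subseteq 2^X$ closed under subsets. We allow the *void* complex, which has no members. Let $C(K)$ be the simplicial chain complex of $K$ over $\mathbb Z$, including the generator $\emptyset$ when $\emptyset\in K$. We call $K$ *acyclic* if $C(K)$ is exact, that is, if all reduced integral homology groups vanish. The void complex is acyclic, and so is $2^X$ when $X\ne\emptyset$.

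For a monotone function $F$ of the variables $X$, the sets on which $F$ is false form a complex $K(F)$. We say that $F$ is *acyclic on $X$* if $K(F)$ is acyclic. The following facts are standard; part (d) is from [14].

**Lemma 2.3.** Let $F$ and $G$ be monotone.

(a) If three of $F,G,F\vee G,F\wedge G$ are acyclic on $X$, so is the fourth.

(b) Let $F$ and $G$ be functions of disjoint sets $X_1\neq\emptyset$ and $X_2$. If $F$ is acyclic on $X_1$, then $F\vee G$ and $F\wedge G$ are acyclic on $X_1\cup X_2$.

(c) If $F[x=1]$ is acyclic on $X\setminus\{x\}$, then $K(F)$ and $K(F[x=0])$ have the same homology.

(d) If $F$ has a decision tree in which no path tests all of $X$, then $F$ is acyclic on $X$. In particular, this holds if $F$ does not depend on some variable of $X$.

*Proof.* (a) We have $K(F\vee G)=K(F)\cap K(G)$ and $K(F\wedge G)=K(F)\cup K(G)$. Apply the Mayer–Vietoris sequence.

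(b) A bounded exact complex of free abelian groups has a contracting homotopy, so its tensor product with any chain complex is exact. For the disjunction, use $C(K(F\vee G))\cong C(K(F))\otimes C(K(G))$. For the conjunction, use
$$C(2^{X_1\cup X_2})/C(K(F\wedge G))\;\cong\;\bigl(C(2^{X_1})/C(K(F))\bigr)\otimes\bigl(C(2^{X_2})/C(K(G))\bigr).$$
The first factor is free and exact, and $C(2^{X_1\cup X_2})$ is exact.

(c) Up to a shift in degree, $C(K(F))/C(K(F[x=0]))$ is $C(K(F[x=1]))$.

(d) At each leaf the function is constant on a nonempty set of untested variables, so it is acyclic there. Apply (c) from the leaves upward. ∎

An *elementary collapse* removes two members $\sigma$ and $\sigma\cup\{v\}$ from a complex, where $v\notin\sigma$, leaving a complex. Its inverse is an *elementary expansion*. A *cone* with apex $v$ is a complex closed under adding $v$. Every cone collapses to the void complex, by removing the pairs $\sigma,\sigma\cup\{v\}$ in order of decreasing size.

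**Theorem 2.4 (Whitehead [19]; see [4]).** Every finite contractible simplicial complex can be transformed into a single vertex by finitely many elementary collapses and expansions. The expansions may introduce new vertices.

**Random restrictions.** A *$p$-random restriction* treats the variables independently. It leaves each one unset with probability $p$, and otherwise sets it to a uniform bit. For $\lambda\ge1$, a function is *$\lambda$-critical* if, for all $p$ and all integers $t\ge1$, its $p$-random restriction has decision-tree depth at least $t$ with probability at most $(p\lambda)^t$.

**Theorem 2.5 ([11]; [10, Theorem 1.1]).** A DNF of width $w$ is $O(w)$-critical. For fixed $d\ge2$, a formula of depth $d$ and size at most $s\ge2$ is $O((\log s)^{d-1})$-critical.

## 3 Main Results

We first recall the queries of [7, 2]. Fix $k\ge1$ and let $A=\{0,\ldots,k\}$. Define
$$\begin{aligned}
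h_{k0}&=\exists x\exists y\; R(x)\wedge S_1(x,y),\\
h_{k\ell}&=\exists x\exists y\; S_\ell(x,y)\wedge S_{\ell+1}(x,y)\qquad(0<\ell<k),\\
h_{kk}&=\exists x\exists y\; S_k(x,y)\wedge T(y).
\end{aligned}$$
On the domain $[n]$, each *cell* $(i,j)$ has a *path* of variables
$$R(i),\;S_1(i,j),\;\ldots,\;S_k(i,j),\;T(j).$$
The conjunctions of consecutive variables on this path are its *links* $\alpha_{ij0},\ldots,\alpha_{ijk}$. The lineage of $h_{k\ell}$ is $H_\ell=\bigvee_{i,j}\alpha_{ij\ell}$.

For a monotone Boolean function $f(X_0,\ldots,X_k)$, put
$$Q_f=f(h_{k0},\ldots,h_{kk}),\qquad \Phi_{f,n}=f(H_0,\ldots,H_k),\qquad \Delta_f=K(f)\subseteq 2^A .$$
The query $Q_f$ is a union of conjunctive queries. It is safe if $\sum_{s\in\Delta_f}(-1)^{|s|}=0$, and #P-hard otherwise ([7]; in this form, [15, Corollary 3.9]). Throughout, $f$ is fixed and $n$ grows.

### Lower bounds when $\Delta_f$ has homology

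**Theorem 3.1.** Let $f$ be monotone, and suppose that $\Delta_f$ is not acyclic.

(a) For fixed $d\ge2$, every depth-$d$ derivation of $\Phi_{f,n}$ has size $2^{\Omega(n^{1/d})}$.

(b) For fixed $w$, every derivation of $\Phi_{f,n}$ whose lines are DNFs of width $w$ has $2^{\Omega(n)}$ lines.

The proof is in Section 4. Part (b) is tight up to the constant in the exponent, since testing all $R$ and $T$ variables first gives an FBDD of size $2^{O(n)}$.

### Upper bounds when $\Delta_f$ is acyclic

**Theorem 3.2.** Let $f$ be monotone, and suppose that $\Delta_f$ is acyclic. Then $\Phi_{f,n}$ has a derivation, constructible in time $n^{O(1)}$, whose lines are monotone DNFs of constant width. The exponent and the width depend on $f$.

The proof is in Section 5. By restriction, the bound extends to every database with at most $n$ domain elements. The complex need not be collapsible or even contractible.

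### Propositional inclusion/exclusion versus lifted inference

Together the two theorems give the dichotomy.

**Theorem 3.3 (Main Result).** Fix a monotone $f$ and a depth $d\ge2$. The lineages of $Q_f$ have depth-$d$ derivations of polynomial size if and only if $\Delta_f$ is acyclic over $\mathbb Z$. If $\Delta_f$ has reduced Euler characteristic zero but is not acyclic, then lifted inference evaluates $Q_f$ in polynomial time, while depth-$d$ derivations require size $2^{\Omega(n^{1/d})}$.

**Example 3.4.** The first two queries below are both safe and both hard for DPLL [2]. Theorem 3.3 distinguishes them.

- For $f_W=(X_0\vee X_2)(X_0\vee X_3)(X_1\vee X_3)$ the complex is a path, so $Q_W$ has short derivations. To see this directly, take $F=X_0\vee X_2X_3$ and $G=X_1\vee X_3$. Then $F\wedge G=f_W$, and each of $F$, $G$, $F\vee G$ omits a variable.
- For $f_9=(X_0\vee X_3)(X_1\vee X_3)(X_2\vee X_3)(X_0\vee X_1\vee X_2)$ the complex is the boundary of a triangle together with an isolated vertex. Since $1-4+3=0$, the query $Q_9$ is safe. The complex has reduced homology in dimensions 0 and 1, so $Q_9$ requires exponential size.
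- Let $k=5$ and let $\Delta_f$ be the six-vertex projective plane. Since $1-6+15-10=0$, the query is safe. Its only nonzero reduced homology group is $\mathbb Z/2$, and this torsion alone forces exponential size.

The lower bound also applies to plans at the query level. A fixed first-order formula grounds to formulas of constant depth and polynomial size, even if it uses an order or other built-in predicates. So no rewriting of $Q_9$ through such subqueries, monotone in the tuples, gives a polynomial evaluation by rules (A), (I) and (E).

## 4 Exponential lower bounds for complexes with homology

In this section we prove Theorem 3.1 through a more general statement.

**Proposition 4.1.** There is a constant $c>0$, depending only on $k$, with the following property. Suppose that $\Delta_f$ is not acyclic, and that all restrictions of all lines of a derivation of $\Phi_{f,n}$ are $\lambda$-critical. Then the derivation has at least $c\,2^{cn/\lambda}$ lines.

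Theorem 2.5 now gives Theorem 3.1(b). For a derivation of depth $d$ and size $s$, it gives $\log s\ge\Omega(n/(\log s)^{d-1})-O(1)$, which is Theorem 3.1(a).

We will restrict the lineage so that each remaining variable completes one link. A line whose scope separates the two variables of a link cannot tell whether setting one of them completes it. To that line, such variables look randomly restricted, and the switching lemma applies.

Let $\kappa=k+3$, $\varepsilon=2^{-640\kappa^2}/\kappa$ and $p=\varepsilon/\lambda$. We may assume $pn\ge8$, since otherwise the proposition holds for small enough $c$. Implicit constants in the rest of this section depend only on $k$.

Define a random restriction $\rho$ as follows. Choose a uniform permutation $\pi$ of $[n]$, and set to 0 all $S$ variables outside the cells $(i,\pi(i))$. The paths of these $n$ cells are disjoint. Each path independently receives one of the following states.

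- **Live states.** For an ordered pair $(v,v')$ of adjacent variables, leave $v$ unset, set $v'=1$, and set the rest of the path to 0. There are $2k+2$ such states, each of probability $p$.
- **Dead states.** Set at most one variable to 1 and the rest to 0. There are $\kappa$ such states, each of probability $q=(1-(2k+2)p)/\kappa\ge1/(2\kappa)$.

Let $V$ be the set of unset variables. Let $V_\ell\subseteq V$ consist of those whose state uses link $\ell$. Then
$$\Phi_{f,n}[\rho]=f\Bigl(\bigvee V_0,\ldots,\bigvee V_k\Bigr).\tag{1}$$

The *weight* $\mathrm{wt}(Y)$ of a set $Y$ of variables is the number of variables $R(i)$ in $Y\cap V$. Each $R(i)$ belongs to $V$ independently with probability $p$. We prove the next lemma in Section 4.1.

**Lemma 4.2.** Let $F$ be a line with scope $Y$. The probability that $pn/4\le\mathrm{wt}(Y)<pn/2$ and $F[\rho]$ is not acyclic on $Y\cap V$ is $O(e^{-\Omega(pn)})$.

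*Proof of Proposition 4.1.* Except with probability $O(e^{-\Omega(pn)})$, every $V_\ell$ is nonempty and $\mathrm{wt}(V)\ge pn/4$. Suppose the derivation has fewer than $c\,2^{cn/\lambda}$ lines, with $c$ small enough. By a union bound, we can fix a restriction $\rho$ with these two properties for which the event of Lemma 4.2 occurs at no line.

We claim that whenever a line $F$ has scope $Y$ with $\mathrm{wt}(Y)\ge pn/4$, the function $F[\rho]$ is acyclic on $Y\cap V$. We use induction along the derivation. If $\mathrm{wt}(Y)<pn/2$, the claim holds by the choice of $\rho$. Otherwise $\mathrm{wt}(Y)\ge pn/2\ge4$, so $F$ is not an axiom.

If $F$ comes from rule (I), one premise has a scope of weight at least $pn/4$. The induction hypothesis and Lemma 2.3(b) give the claim.

If $F$ comes from rule (E), consider any premise, with scope $Y'\subseteq Y$. When $Y'\cap V=Y\cap V$, its restriction is acyclic on $Y\cap V$ by induction. Otherwise its restriction does not depend on some variable of $Y\cap V$, and is acyclic there by Lemma 2.3(d). Lemma 2.3(a) completes the induction.

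It follows that $\Phi_{f,n}[\rho]$ is acyclic on $V$. This is the claim if the scope of the last line contains $V$, and Lemma 2.3(d) otherwise.

Now use (1). If $u,u'$ are distinct variables of the same $V_\ell$, setting $u=1$ makes the function independent of $u'$. By Lemma 2.3(c,d), setting $u=0$ therefore preserves homology. Repeating this leaves one variable in each $V_\ell$, and the resulting function is $f$. So $\Delta_f$ is acyclic, a contradiction. ∎

### 4.1 Proof of Lemma 4.2

If $Y$ contains fewer than $n/8$ or more than $3n/4$ of the $R$ variables, Chernoff bounds show that $\mathrm{wt}(Y)$ lies in the stated range with probability $e^{-\Omega(pn)}$. So assume that both $Y$ and its complement contain at least $n/8$ of them.

Call a chosen path *cut* if it meets both $Y$ and its complement. One of these two sets contains at least $n/2$ of the $T$ variables, and the other contains at least $n/8$ of the $R$ variables. The number of paths joining these two groups is hypergeometric with mean at least $n/16$. Hence at least $n/32$ paths are cut, except with probability $e^{-\Omega(n)}$.

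On each cut path, fix adjacent variables $v\in Y$ and $v'\notin Y$ before looking at its state. Call the path *hidden* if its state is one of these three:

- all variables are 0;
- only $v$ is 1;
- the live state $(v,v')$.

A cut path is hidden with probability $2q+p\ge1/\kappa$. Inside $Y$, the three states differ only at $v$.

Reveal $\pi$, the set of hidden paths, and the states of all other paths. Except with probability $O(e^{-\Omega(pn)})$, at least $n/(64\kappa)$ paths are hidden and at most $4\kappa pn$ revealed paths are live. Condition on such an outcome.

Let $Z$ be the set of the variables $v$ on hidden paths. Let $V'$ be the set of unset variables of $Y$ on revealed paths. All variables of $Y\setminus(Z\cup V')$ now have known values. On $Z$, the restriction $\rho$ is exactly a $p'$-random restriction, where
$$p\;\le\; p'=\frac{p}{2q+p}\;\le\;\kappa p .$$

Put $t=\lceil pn/(128\kappa)\rceil$. By a Chernoff bound, $|Z\cap V|\ge t$ except with probability $e^{-\Omega(pn)}$.

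Each assignment to $V'$ turns $F$ into a $\lambda$-critical function of $Z$. The probability that one of these functions has decision-tree depth at least $t$ under $\rho$ is at most
$$2^{|V'|}(p'\lambda)^t\;\le\;2^{4\kappa pn}(\kappa\varepsilon)^t\;\le\;2^{4\kappa pn}\,2^{-5\kappa pn}\;=\;2^{-\kappa pn}.$$

Outside these exceptional events, $F[\rho]$ has a decision tree that tests all of $V'$ and then fewer than $t$ variables of $Z\cap V$. No path tests all of $Y\cap V$, so Lemma 2.3(d) applies. ∎

## 5 Polynomial-size derivations for acyclic complexes

In this section we prove Theorem 3.2. We read the true links of a database as a word, and define the intermediate formulas by conditions on that word.

Order the set of *positions* $P=[n]\times[n]\times A$ lexicographically. Position $(i,j,\ell)$ lies in cell $(i,j)$ and has the *letter* $\ell$. Every $W\subseteq P$ spells a word over $A$. For an assignment $\theta$, let $W(\theta)$ be the set of positions whose links are true. A complex $K$ on $P$ defines a monotone function $\Phi_K$, which is true at $\theta$ exactly when $W(\theta)\notin K$.

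A *subword* of a word is obtained by deleting any letters, and a word *contains* its subwords. A language $L\subseteq A^*$ is *closed* if it is closed under subwords. The sets that spell words of $L$ then form a complex $K_L$, and we write $\Phi_L$ for $\Phi_{K_L}$. By Higman's lemma [12], a closed language has finitely many minimal non-members. So $\Phi_L$ is a monotone DNF of constant width.

Call a closed language $L$ *easy* if $\Phi_L$ has derivations as in Theorem 3.2. The empty language is easy, since its function is 1. Rule (E) gives:

> $(*)$ If three of the closed languages $L,\;L',\;L\cap L',\;L\cup L'$ are easy, so is the fourth.

Let $L_f$ consist of the words whose set of letters lies in $\Delta_f$. Then $\Phi_{L_f}=\Phi_{f,n}$, so we must show that $L_f$ is easy.

Fix a letter $z$ and let $A'=A\setminus\{z\}$. The *type* of a word is the set of letters of $A'$ that occur in it. A *pattern* is a word $\mu=a_1\cdots a_m$ whose adjacent letters differ, and which is empty or ends in $z$. For $s\subseteq A'$ define
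$$[\mu;s]=a_1^+\cdots a_m^+\cdot\{v\in (A')^*: v\text{ has type }s\}.$$
We call the factors from $a_1^+,\ldots,a_m^+$ the *runs* of such a word, and $v$ its *tail*. The tail is the longest suffix without $z$, so the languages $[\mu;s]$ are pairwise disjoint.

For a complex $\Lambda$ on $A'$ define
$$B(\mu,\Lambda)=\{w:\text{ whenever } w=uv \text{ and } u \text{ contains } \mu,\text{ the type of } v \text{ lies in }\Lambda\}.$$
This language is closed and includes every word that does not contain $\mu$. We prove the next two lemmas in Section 5.1.

**Lemma 5.1.** Every $B(\mu,\Lambda)$ is easy.

**Lemma 5.2.** Let $L'\subseteq L$ be closed, and suppose that $L\setminus L'$ has one of these forms:

1. $[\nu;s]\cup[\nu;s\cup\{b\}]$, where $b\in A'\setminus s$;
2. $[\nu';s]\cup[\nu;s]$, where the pattern $\nu'$ is obtained from the pattern $\nu$ by deleting one letter.

Then $L$ is easy if and only if $L'$ is easy.

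From now on let
$$D=\{s\subseteq A':s\in\Delta_f\},\qquad \Lambda=\{s\subseteq A':s\cup\{z\}\in\Delta_f\}.$$
Write $\epsilon$ for the empty word. If $\Delta_f$ is a cone, choose its apex as $z$. Then $L_f=B(\epsilon,\Lambda)$ is easy. This covers the void complex, and all acyclic complexes when $k=1$. So assume that $\Delta_f$ is not void and that there are three distinct letters $x,y,z$.

Take new vertices $U=\{u_1,\ldots,u_r\}$, where the constant $r\ge3$ will be chosen in Step 3. For $\tau\subseteq U$, let $\mu_\tau$ be the pattern obtained from $(zy)^rz$ by inserting $x$ after the $i$-th $y$ for each $u_i\in\tau$.

**Lemma 5.3.** Let $(\mu,\nu)$ be a pair of patterns of the form $(\mu,\mu)$, or $(\mu,a\mu)$ for a letter $a$, or $(\mu_\emptyset,\mu_\tau)$.

(a) If a subword of a word of $[\nu;s]$ contains $\mu$, it lies in some $[\nu';s']$. Here $s'\subseteq s$, and $\nu'$ is obtained from $\nu$ by deleting some, possibly none, of the letters added to $\mu$.

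(b) The language $[\nu;s]$ is included in $B(\mu,\Lambda)$ if $s\in\Lambda$, and is disjoint from it otherwise.

*Proof.* If $\mu=\epsilon$, then $\nu$ is $\epsilon$ or $z$ and both statements are immediate. Otherwise, an occurrence of $\mu$ in a word of $[\nu;s]$ avoids the tail and uses each run at most once. It therefore gives an occurrence of $\mu$ in $\nu$. In each of the three cases that occurrence is unique, and it uses the last letter of $\nu$.

So a subword containing $\mu$ keeps a letter from every run belonging to $\mu$, which gives (a). Also, a prefix containing $\mu$ reaches the last run, so the rest of the word has type included in $s$. The type equals $s$ when the prefix consists of all the runs. This gives (b). ∎

*Proof of Theorem 3.2.* **Step 1: placing a long pattern in front.** Define
$$L(\mu)=B(\mu,\Lambda)\cup\bigcup_{s\in D\setminus\Lambda}[\mu;s].$$
This language is closed by Lemma 5.3, and $L(\epsilon)=L_f$. Suppose that $\mu$ and $a\mu$ are patterns, and put
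$$J=B(\mu,\Lambda)\cup\bigcup_{s\in D\setminus\Lambda}\bigl([\mu;s]\cup[a\mu;s]\bigr).$$
Add the pairs to $B(\mu,\Lambda)$ one at a time, in order of increasing $|s|$. By Lemma 5.3, each pair is disjoint from the current language and each partial union is closed. So $J$ is easy by Lemmas 5.1 and 5.2.

The language $B(a\mu,\Lambda)$ includes $B(\mu,\Lambda)$. It also includes every $[\mu;s]$, whose words do not contain $a\mu$. By Lemma 5.3(b), it is disjoint from $[a\mu;s]$ for $s\notin\Lambda$. Therefore
$$J\cap B(a\mu,\Lambda)=L(\mu),\qquad J\cup B(a\mu,\Lambda)=L(a\mu).$$
By Lemma 5.1 and $(*)$, $L(\mu)$ is easy if and only if $L(a\mu)$ is. Apply this along the patterns $\epsilon,z,yz,zyz,\ldots,\mu_\emptyset$. It remains to show that $L(\mu_\emptyset)$ is easy.

**Step 2: representing complexes with new vertices.** For a complex $\Gamma$ on $U\cup A'$ define
$$E(\Gamma)=\{w: w\text{ does not contain }\mu_\emptyset\}\;\cup\bigcup_{\substack{\tau\subseteq U,\ s\subseteq A'\\ \tau\cup s\in\Gamma}}[\mu_\tau;s].$$
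This language is closed by Lemma 5.3(a). Call $\Gamma$ *good* if $E(\Gamma)$ is easy. Goodness has three properties.

- The map $E$ preserves unions and intersections. So if three of $\Gamma,\Gamma',\Gamma\cap\Gamma',\Gamma\cup\Gamma'$ are good, the fourth is good.
- An elementary collapse of $\Gamma$ removes from $E(\Gamma)$ a pair of one of the two forms in Lemma 5.2. So collapses and expansions within $U\cup A'$ preserve goodness.
- The void complex is good, by Lemma 5.1 applied to the void complex. Hence every cone is good.

Let $\Gamma_1=\{\tau\cup s:\tau\subseteq U,\ s\in\Lambda\}$, which is a cone, and let $\Gamma_0=\Gamma_1\cup D$. Lemma 5.3(b) gives
$$B(\mu_\emptyset,\Lambda)\cap E(\Gamma_0)=E(\Gamma_1),\qquad B(\mu_\emptyset,\Lambda)\cup E(\Gamma_0)=L(\mu_\emptyset).$$
By $(*)$, it suffices to show that $\Gamma_0$ is good.

Pair the members of $\Gamma_0$ that meet $U\setminus\{u_1\}$ by adding or removing $u_1$. Collapse these pairs in order of decreasing size. What remains is
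$$\Delta'=D\cup\{s\cup\{u_1\}:s\in\Lambda\},$$
which is $\Delta_f$ with $z$ renamed to $u_1$. So it suffices to show that $\Delta'$ is good.

**Step 3: applying Whitehead's theorem.** Consider the two cones over $\Delta'$ with apexes $u_2$ and $u_3$. Their intersection is $\Delta'$, and their union is its suspension $\Sigma$.

The complex $\Delta'$ is acyclic and not void, so it is a nonempty connected space. Its suspension is therefore simply connected and acyclic, and hence contractible. By Theorem 2.4, finitely many collapses and expansions transform $\Sigma$ into a single vertex. This sequence can be chosen from $f$ alone. Take $r$ large enough that its new vertices can be named from $u_4,\ldots,u_r$.

A single vertex is a cone, so $\Sigma$ is good. The two cones are good as well. Hence their intersection $\Delta'$ is good. ∎

### 5.1 Proofs of Lemmas 5.1 and 5.2

Both lemmas change a DNF one term at a time, in an order of the kind used in discrete Morse theory [8]. A *block* is a family
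$$\{W:M\subseteq W\subseteq N\},$$
where $M\subseteq N\subseteq P$ and $N$ contains a position of every cell. We call the elements of $M$ its *marks*.

**Lemma 5.4.** Let $L'\subseteq L$ be closed. Suppose that for each $n$ we can list, in polynomial time, a partition of $K_L\setminus K_{L'}$ into blocks with $O(1)$ marks each. Suppose also that whenever $W\subseteq W'$ both lie in this difference, the block of $W$ comes no later than that of $W'$. Then $L$ is easy if and only if $L'$ is easy.

*Proof.* Let $K_t$ be the union of $K_{L'}$ and the first $t$ blocks. The order condition makes $K_t$ a complex. Let block $t$ be given by $M\subseteq N$. Since $M\notin K_{t-1}$, the members of $K_t$ that include $M$ are exactly the members of this block. With $T=\bigwedge_{e\in M}\alpha_e$, we get
$$\Phi_{K_t}\vee T=\Phi_{K_{t-1}},\qquad \Phi_{K_t}\wedge T=\Psi,\qquad\text{where }\ \Psi=T\wedge\bigvee_{e\notin N}\alpha_e .$$
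The first identity shows that all $\Phi_{K_t}$ have constant width. The term $T$ is derived by rules (A) and (I). Once $\Psi$ is derived, rule (E) passes between $\Phi_{K_t}$ and $\Phi_{K_{t-1}}$ in either direction. There are polynomially many blocks, so by Lemma 2.2 it suffices to give an FBDD of size $O(n^2)$ for $\Psi$.

First test all variables on the paths of the cells that contain marks, and remember these $O(1)$ values. In every other cell $(i,j)$, choose a position $(i,j,\ell)\in N$. Its link does not occur in $\Psi$. Assign $S_1(i,j),\ldots,S_\ell(i,j)$ to row $i$, and assign $S_k(i,j),\ldots,S_{\ell+1}(i,j)$ to column $j$. Either list may be empty.

For each row $i$, test $R(i)$ unless it is already known, and then test the lists assigned to that row in the order written. Then treat each column $j$ in the same way, starting from $T(j)$. Besides the initial values, we need to remember only the current $R$ or $T$ value, the previous variable, and whether a link outside $N$ has been found true. So the FBDD has constant width and size $O(n^2)$. ∎

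In the two proofs below, each set $W$ is given $O(1)$ marks among its elements. The marks divide the other positions of $P$ into *stretches*. The sets with given marks will be exactly those that contain the marks and, in each stretch, any positions whose letters are *allowed* there.

If every stretch allows some letter, these sets form a block. Indeed, a cell without a mark lies inside one stretch and has a position of every letter. We can list the blocks by trying all possible sets of marks. We number the positions $1,\ldots,|P|$ in order.

*Proof of Lemma 5.1.* Let $\mu=a_1\cdots a_m$. Given $W$, let $a_1\cdots a_i$ be the longest prefix of $\mu$ contained in its word, and mark the leftmost occurrence of this prefix. If $i=m$, also mark the first later position in $W$ of each letter of $A'$ that occurs later. Call these the *extra* marks. The word lies in $B(\mu,\Lambda)$ exactly when $i<m$ or the letters of the extra marks form a member of $\Lambda$. So the marks determine membership.

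The allowed letters are as follows.

- For $l\le i$, the stretch before the $l$-th mark allows every letter except $a_l$.
- If $i<m$, the last stretch allows every letter except $a_{i+1}$.
- If $i=m$, each remaining stretch allows $z$ and the letters of the extra marks before it.

Order the blocks lexicographically by four numbers: $i$; minus the sum of the first $i$ marks; the number of extra marks; and minus the sum of the extra marks. Enlarging $W$ either leaves its marks unchanged or strictly increases this tuple. Apply Lemma 5.4 with $L'$ the empty language. ∎

*Proof of Lemma 5.2.* Let $\nu=a_1\cdots a_m$. In both cases, mark the first position in the tail of each letter of $s$.

In case 1, also mark the last position of each run. In case 2, let $a_i$ be the deleted letter, and number the runs as in $\nu$, so that run $i$ may be empty. Mark the last position of each run before run $i$, and the first position of each run after it.

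The allowed letters are as follows.

- The stretch just before the marked last position of run $l$ allows $a_l$.
- The stretch just after the marked first position of run $l$ allows $a_l$.
- The stretch just after a tail mark allows the letters of the tail marks so far, and also $b$ in case 1.
- Exactly one stretch remains. It allows $b$ in case 1 and $a_i$ in case 2.

So the sets with given marks form a block.

Suppose that $W\subseteq W'$ both spell words of $L\setminus L'$. Choosing one position from each nonempty run of $W$ gives an occurrence of the pattern of $W$ in the pattern of $W'$. This occurrence is unique, because deleting different positions from a word whose adjacent letters differ gives different words. Hence each run of $W$ lies in the run of $W'$ with the same number, and the tail of $W$ lies in the tail of $W'$.

On passing from $W$ to $W'$, marks chosen as last positions can therefore only move right, and marks chosen as first positions can only move left. Order the blocks by the sum of the former minus the sum of the latter, and apply Lemma 5.4. ∎

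## 6 Discussion

For monotone combinations of $h_{k0},\ldots,h_{kk}$, we have split the gap between DPLL and lifted inference into two exponential gaps. Monotone inclusion/exclusion on bounded-depth formulas extends DPLL from cones to all acyclic complexes. Cancellation extends it further, to all complexes of reduced Euler characteristic zero.

The lower bound does not cover auxiliary variables or non-monotone intermediate functions. By Monet's construction [15], it cannot hold for unrestricted d-Ds on these queries. We have therefore not settled whether some safe union of conjunctive queries requires superpolynomial d-Ds.

Two further questions remain. First, does the dichotomy extend to all unions of conjunctive queries? The safety test of [7] asks that certain Möbius values vanish, and these are reduced Euler characteristics of lattice intervals. The natural candidate asks instead that those intervals be acyclic. Second, the exponent in Theorem 3.2 depends on the number of vertices introduced by Whitehead's theorem. We do not know whether an exponent independent of the query is possible.

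## References

[1] A. Amarilli, M. Monet, D. Suciu. The non-cancelling intersections conjecture. arXiv:2401.16210, 2024.

[2] P. Beame, J. Li, S. Roy, D. Suciu. Model counting of query expressions: Limitations of propositional methods. arXiv:1312.4125, 2013.

[3] P. Beame, V. Liew. New limits for knowledge compilation and applications to exact model counting. UAI 2015.

[4] A. Björner. Topological methods. In *Handbook of Combinatorics*, Elsevier, 1995.

[5] S. Bova, S. Szeider. Circuit treewidth, sentential decision, and query compilation. PODS 2017.

[6] T. van Bremen, Y. Pote. DNFs and d-Ds are superpolynomially separated. arXiv:2612.05167, 2026.

[7] N. Dalvi, D. Suciu. The dichotomy of probabilistic inference for unions of conjunctive queries. *J. ACM* 59(6), 2012.

[8] R. Forman. Morse theory for cell complexes. *Adv. Math.* 134, 1998.

[9] B. Giglio, H. P. Wynn. Monomial ideals and the Scarf complex for coherent systems in reliability theory. *Ann. Statist.* 32, 2004.

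[10] P. Harsha, T. Molli, A. Shankar. Criticality of AC⁰-formulae. CCC 2023; arXiv:2212.08397.

[11] J. Håstad. Almost optimal lower bounds for small depth circuits. STOC 1986.

[12] G. Higman. Ordering by divisibility in abstract algebras. *Proc. London Math. Soc.* (3) 2, 1952.

[13] A. Jha, D. Suciu. Knowledge compilation meets database theory: Compiling queries to decision diagrams. *Theory Comput. Syst.* 52, 2013.

[14] J. Kahn, M. Saks, D. Sturtevant. A topological approach to evasiveness. *Combinatorica* 4, 1984.

[15] M. Monet. Solving a special case of the intensional vs extensional conjecture in probabilistic databases. PODS 2020; arXiv:1912.11864.

[16] R. Raz. Multi-linear formulas for permanent and determinant are of super-polynomial size. *J. ACM* 56(2), 2009.

[17] J. M. M. van Rooij, J. Nederlof, T. C. van Dijk. Inclusion/exclusion meets measure and conquer. ESA 2009.

[18] E. Sáenz-de-Cabezón. Multigraded Betti numbers without computing minimal free resolutions. *Appl. Algebra Engrg. Comm. Comput.* 20, 2009.

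[19] J. H. C. Whitehead. Simplicial spaces, nuclei and m-groups. *Proc. London Math. Soc.* (2) 45, 1939.

[20] H. Wilhelm. Refutation of the four versions of the non-cancelling intersections conjecture. arXiv:2608.27416, 2026.

[21] New compilation lower bounds for lineages. arXiv:2612.18629, 2026.
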